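\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ones}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{example}{Example}

\begin{document}
\title{Hearing Articulation Points in Noisy Consensus Networks}
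\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot network survives the loss of any one robot exactly when it has no articulation point. We show that a robot can find out whether it is such a point just by watching its own state and those of its neighbors, with no additional message and no change of link weights. The team is assumed to run linear consensus in steady state, with independent white noises of equal intensity, on an unknown fixed connected graph with at most $n$ nodes and weights at least one. For a robot of bounded weighted degree and a fixed error probability, we prove that an observation time of order $n^2\log\log n$ is sufficient and, in the worst case, necessary. The approach cannot be extended to two failures on general weighted graphs: for every $K\ge3$, local observations of any duration cannot separate all $K$-connected networks from those that two failures disconnect. For nonlinear couplings with slopes between two positive constants, time $O(n^4)$ suffices to detect articulation points.
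\end{abstract}

\section{Introduction}

Cooperative robots coordinate through a communication graph that none of them sees entirely. Keeping this graph connected is a basic control objective, and it can be met in a decentralized way by estimating the algebraic connectivity \cite{yang,sabattini}. A connected team may nevertheless be split by the failure of one robot, called an articulation point. A team without such robots is biconnected. Each robot would therefore like to know whether it is an articulation point, although the answer may depend on links that are very far away.

In \cite{zareh}, Zareh, Sabattini, and Secchi let a robot scale down its link weights, and they give a sufficient condition on the third smallest eigenvalue of the resulting Laplacian. In \cite{zareh2}, they study how to enforce biconnectivity. Every robot to be checked needs its own perturbation and its own network-wide eigenvalue estimate, and \cite{zareh} points out the time and energy that this takes from the mission. A spectral method for locating critical nodes is also proposed in \cite{wehmuth}. In distributed computing, small vertex cuts are found by fast exact algorithms \cite{pritchard,parter,jiang}. These are much quicker than diffusion, but they require the whole team to run a dedicated protocol.

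A different body of work infers a network from its fluctuations. In \cite{ren} and \cite{materassi}, the topology is recovered from the signals of all the nodes. In \cite{matta}, only some nodes are observed, and the aim is to recover the links among them. In \cite{fattore}, conditions are given under which a topology change is discernible from the dynamics. For Gaussian vectors whose inverse covariance is an M-matrix, conditional independence is equivalent to graph separation \cite{fallat}, and in \cite{lugosi} small separators are found from queries to the covariance matrix of the entire network. These works do not determine how long one node must watch one trajectory of its own neighborhood to decide a global connectivity question.

In this paper, we ask which tolerance to failures can be checked from a noisy consensus process that is already running. We consider a fixed graph with at most $n$ nodes and weights at least one, in steady state and with equal noise intensities. For one failure, we give a test that all the robots can run at once, since it does not affect the network. For bounded weighted degree and fixed error probability it takes time $O(n^2\log\log n)$, and we prove a matching worst-case lower bound. For comparison, the time constant of consensus on a path is already of order $n^2$. For two failures, we prove that on general weighted graphs no test of this kind exists, even if each robot is also given the spectra of its own perturbed Laplacians from \cite{zareh}.

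That the exact covariance of the neighbors' relative states reveals an articulation point follows from the known facts above. The difficulty is quantitative. The relevant covariance can be as small as $1/n$, the samples are strongly correlated in time, and the direct analysis gives a time of order $n^3$. Our main tool is a filtered statistic that vanishes exactly across an articulation point. At a suitable frequency it retains most of the signal and discards most of the noise. The factor $\log\log n$ is the price of not knowing that frequency, as in adaptive hypothesis testing \cite{spokoiny}. To our knowledge, the two time bounds and the two-failure obstruction are new.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem} describes the model. Section~\ref{sec:main} contains the results, including extensions to nonlinear couplings and to unequal noises. Section~\ref{sec:example} works out an example, and Section~\ref{sec:concl} lists open problems. Three of the proofs are in the Appendix.

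\section{Preliminaries}\label{sec:prelim}

The network is a connected undirected graph $\G=(\V,\E)$ with $3\le|\V|\le n$. Its edges have symmetric weights $a_{uv}\ge1$. Any known positive lower bound on the weights reduces to this case by rescaling time and state. The Laplacian is $\L$, and $\L^+$ is its pseudoinverse. Robot $i$ has neighbor set $\N_i$ and weighted degree $d_i\ge|\N_i|$.

As in \cite{zareh}, $\G^{R_i}$ is the graph with node $i$ removed, $\L^{R_i}$ is its Laplacian, and $\tilde a_i=(a_{iu})_{u\ne i}$. The Laplacian obtained by multiplying the weights at $i$ by $\epsilon$ is $\L^i(\epsilon)$. Deleting row and column $i$ from $\L$ gives the positive definite matrix
\[
M=\L^{R_i}+\diag(\tilde a_i).
\]
For $t>0$, the entry $(e^{-tM})_{uv}$ is positive if $u$ and $v$ lie in the same component of $\G^{R_i}$, and zero otherwise. In particular, $(sI+M)^{-1}$ has nonnegative entries for $s\ge0$.

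We regard the weights as conductances and use standard facts on electrical networks \cite{lyons}. With $b_j=e_j-e_i$, we have $b_j^T\L^+b_l=(M^{-1})_{jl}$. For $j\in\N_i$, the effective resistance between $i$ and $j$ is at most one. The potential $\L^+b_j$ has zero mean and attains its extremes at $i$ and $j$. Hence
\begin{equation}\label{eq:res}
b_j^T\L^+b_j\le1,\qquad \|\L^+b_j\|^2\le n .
\end{equation}

We write $\iota=\sqrt{-1}$ and $\langle\xi,\zeta\rangle_T=\frac1T\int_0^T\xi\zeta\,dt$, with associated norm $\|\cdot\|_T$. Spectral densities $S$ are normalized so that the variance is $\frac1{2\pi}\int S(\omega)\,d\omega$. The letter $C$ without a subscript denotes an absolute constant that may change from line to line.

\begin{lemma}\label{lem:gauss}
Let $\xi,\zeta$ be jointly stationary centered Gaussian processes with spectral densities at most $m_\xi$ and $m_\zeta$. For $\nu>0$, with probability at least $1-2e^{-\nu}$,
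\[
|\langle\xi,\zeta\rangle_T-\Ex\,\xi\zeta|\le
2\sqrt{\frac{\nu\, m_\xi\Var\zeta}{T}}+\frac{2\nu\sqrt{m_\xi m_\zeta}}{T}.
\]
\end{lemma}
\begin{proof}
In $L^2[0,T]$, write $\xi=P_1g$ and $\zeta=P_2g$, where $g$ is a standard Gaussian sequence. Then $\|P_1\|^2\le m_\xi$, $\|P_2\|^2\le m_\zeta$, and $\|P_2\|_{HS}^2=T\Var\zeta$. The time average equals $g^TQg$, where $Q$ is the symmetric part of $P_1^*P_2/T$. The claim follows from the standard inequality
\[
|g^TQg-\operatorname{tr}Q|\le2\|Q\|_{HS}\sqrt\nu+2\|Q\|\nu,
\]
which holds with probability at least $1-2e^{-\nu}$ \cite{blm}.
\end{proof}

\section{Problem Statement}\label{sec:problem}

Each robot has a scalar state, and the team follows
\begin{equation}\label{eq:dyn}
dx=-\L x\,dt+\sqrt2\,dW,
\end{equation}
where $W$ is a standard Brownian motion in $\R^{\V}$. We assume steady state. That is, the projection of $x$ on $\ones^\perp$ is stationary, and the average of $x$ is an independent Brownian motion whose initial value carries no information on $\G$.

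\begin{definition}
A \emph{branch} of robot $i$ is the intersection of $\N_i$ with a component of $\G^{R_i}$.
\end{definition}

Robot $i$ is an articulation point if and only if it has at least two branches.

\begin{definition}
A \emph{passive test} of duration $T$ for robot $i$ is a possibly randomized decision based on $n$, on the weights at $i$, and on $x_j(t)$ for $j\in\N_i\cup\{i\}$ and $0\le t\le T$.
\end{definition}

\begin{problem}
Find the shortest duration of a passive test that decides, on every graph and with a prescribed error probability, whether robot $i$ is an articulation point.
\end{problem}

\begin{problem}
Determine whether local observations can also certify that the network survives any two failures.
\end{problem}

\section{Main Contribution}\label{sec:main}

We proceed in the following steps.
\begin{enumerate}[a)]
\item We construct statistics $\Gamma_{jl}(s)$, indexed by a frequency $s$, that are positive exactly when $j$ and $l$ share a branch (Theorem~\ref{thm:identity}).
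\item We bound their size and their estimation error (Lemmas~\ref{lem:signal} and~\ref{lem:noise}), which gives the test (Theorem~\ref{thm:upper}).
\item We show that its worst-case dependence on $n$ is optimal (Theorem~\ref{thm:lower}).
\item We answer Problem 2 negatively (Theorem~\ref{thm:two}).
\item We relax the assumptions on the dynamics (Theorem~\ref{thm:nonlinear} and Proposition~\ref{prop:unequal}).
\end{enumerate}

Fix robot $i$ and put $y_j=x_j-x_i$. For $s>0$, the robot passes the relative states of its neighbors through a low-pass filter, and its own state through a high-pass filter:
\begin{equation}\label{eq:filters}
d\bar y_j=s(y_j-\bar y_j)\,dt,\qquad dz=-sz\,dt+dx_i .
\end{equation}
For the stationary solutions of \eqref{eq:filters} and $j,l\in\N_i$, define
\begin{equation}\label{eq:Gamma}
\Gamma_{jl}(s)=\Ex[\bar y_j\bar y_l]+\frac{\Ex[y_jz]\,\Ex[y_lz]}{\Ex[z^2]},
\end{equation}
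and set $\Gamma_{jl}(\infty)=\Ex[y_jy_l]$.

\begin{theorem}\label{thm:identity}
Under \eqref{eq:dyn} in steady state, $\Gamma_{jl}(\infty)=(M^{-1})_{jl}$ and
\begin{equation}\label{eq:identity}
\Gamma_{jl}(s)=\big(M^{-1}-(sI+M)^{-1}\big)_{jl}.
\end{equation}
For every $s\in(0,\infty]$, this number is positive if $j$ and $l$ belong to the same branch, and zero otherwise.
\end{theorem}
\begin{proof}
The eigenmodes of \eqref{eq:dyn} are independent. A mode with eigenvalue $\lambda>0$ has spectral density $2/(\lambda^2+\omega^2)$ and variance $1/\lambda$. This gives $\Gamma_{jl}(\infty)=b_j^T\L^+b_l=(M^{-1})_{jl}$.

The variance of the high-pass output of a mode is
\[
\frac1{2\pi}\int\frac{2\omega^2\,d\omega}{(s^2+\omega^2)(\lambda^2+\omega^2)}=\frac1{s+\lambda},
\]
also for $\lambda=0$. For $\lambda>0$, the same integral is the covariance between the mode and its high-pass output, and the low-pass output has variance $1/\lambda-1/(s+\lambda)$. With $F=(sI+\L)^{-1}$ we obtain
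\begin{equation}\label{eq:moments}
\begin{gathered}
\Ex[z^2]=F_{ii},\qquad \Ex[y_jz]=F_{ji}-F_{ii},\\
\Ex[\bar y_j\bar y_l]=(M^{-1})_{jl}-b_j^TFb_l .
\end{gathered}
\end{equation}
Substitution in \eqref{eq:Gamma} gives
\[
\Gamma_{jl}(s)=(M^{-1})_{jl}-\big(F_{jl}-F_{ji}F_{il}/F_{ii}\big).
\]
By block inversion, the last bracket equals $((sI+M)^{-1})_{jl}$. Finally, \eqref{eq:identity} equals $\int_0^\infty(1-e^{-st})(e^{-tM})_{jl}\,dt$, which has the stated sign.
\end{proof}

The next lemma shows that, when two groups of neighbors are only weakly joined, most of their covariance is already present at a very low frequency.

\begin{lemma}\label{lem:signal}
Let $\N_i=A\cup B$ be a partition such that some branch meets both $A$ and $B$. Let $\alpha$ and $\beta$ be the restrictions of $\tilde a_i$ to $A$ and $B$, extended by zero, and let $c=\alpha^TM^{-1}\beta$. Then $c\ge1/n$. If $c\le1/4$ and $s\ge96c^2$, then
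\[
\sum_{j\in A,\,l\in B}a_{ij}a_{il}\,\Gamma_{jl}(s)\ge\frac{3c}4 .
\]
\end{lemma}
\begin{proof}
Split $i$ into a node $i_A$ joined to $A$ and a node $i_B$ joined to $B$, keeping the weights. Hold these nodes at potentials $0$ and $1$. The potential of the other nodes is $h=M^{-1}\beta$, and the total current is $\alpha^Th=c$. Thus $c$ is the effective conductance between $i_A$ and $i_B$. They are joined by a path with at most $n$ edges, so $c\ge1/n$.

The current flow is acyclic. Hence no edge carries more than $c$, and no node receives more than $c$. Since the weights are at least one, $|h_v-h_u|\le c$ on every edge. Therefore, at every node $u\ne i_A,i_B$,
\begin{equation}\label{eq:carre}
\sum_va_{uv}(h_v-h_u)^2\le c\sum_va_{uv}|h_v-h_u|\le2c^2 .
\end{equation}

Consider the function
\[
\psi(t)=\tfrac14t+3\max\{t-\tfrac12,0\}^2 .
\]
It has $\psi(0)=0$, $\psi(1)=1$, and a $6$-Lipschitz derivative. We claim that, for $u\ne i_A,i_B$,
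\begin{equation}\label{eq:super}
\sum_va_{uv}\big(\psi(h_v)-\psi(h_u)\big)\le s\,\psi(h_u).
\end{equation}
If $h_u\le1/4$, all the values involved lie in $[0,1/2]$, where $\psi$ is linear. The left side is then zero because $h$ is harmonic. If $h_u>1/4$, Taylor's formula, harmonicity, and \eqref{eq:carre} bound the left side by $6c^2\le s/16\le s\psi(h_u)$.

Inequality \eqref{eq:super} says that $(sI+M)\psi(h)\ge\beta$ entrywise. It follows that $(sI+M)^{-1}\beta\le\psi(h)$. For $j\in A$ we have $h_j\le c$, so $\psi(h_j)=h_j/4$. Hence $\alpha^T(sI+M)^{-1}\beta\le c/4$, and \eqref{eq:identity} completes the proof.
\end{proof}

To estimate $\Gamma_{jl}(s)$, the robot starts the filters \eqref{eq:filters} from zero at time $0$, and replaces each expectation by the average over $[0,T]$. Call the result $\widehat\Gamma_{jl}(s)$. Likewise, $\widehat\Gamma_{jl}(\infty)=\langle y_j,y_l\rangle_T$.

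\begin{lemma}\label{lem:noise}
There is an absolute constant $C_1\ge1$ with the following property. Let $\nu\ge1$, let $s\in(0,1/n]\cup\{\infty\}$, and let $T\ge C_1\nu\max\{n,1/s\}$. With probability at least $1-12d_i^2e^{-\nu}$, all $j,l\in\N_i$ satisfy
\[
|\widehat\Gamma_{jl}(s)-\Gamma_{jl}(s)|\le\theta(s):=C_1\sqrt{\frac{\nu\,n\min\{1,ns\}}{T}} .
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

For small $c$ and $s$ of order $c^2$, the signal is of order $c$ and the error is of order $cn\sqrt{\nu/T}$. The unknown $c$ cancels in their ratio. This leads to the following procedure.

\emph{The test.} Given $\delta\in(0,1)$, put
\[
\nu=\log\big(36\,d_i^2\log_2(n)/\delta\big),
\]
and take $T\ge C_1\nu n$. Let $\mathcal S$ consist of $\infty$ and of the powers of two in $[n^{-2},n^{-1}]$ that are at least $C_1\nu/T$. Join two neighbors $j,l$ whenever $\widehat\Gamma_{jl}(s)>\theta(s)$ for some $s\in\mathcal S$. Output the components of the resulting graph on $\N_i$. The robot stores $O(|\N_i|^2\log n)$ numbers.

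Let $\rho_i$ be the largest effective resistance in $\G^{R_i}$ between two members of one branch. The robot does not need to know it.

\begin{theorem}\label{thm:upper}
Consider \eqref{eq:dyn} in steady state, on a connected graph with at most $n$ nodes and weights at least one. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}[(i)]
\item Every component output by the test lies within one branch.
\item The components are exactly the branches, provided that
\begin{equation}\label{eq:time}
T\ge C_2\,d_i^4\,\nu\,n\min\{n,(\rho_i+2)^2\},
\end{equation}
where $C_2$ is an absolute constant.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $|\mathcal S|\le3\log_2n$, the bound of Lemma~\ref{lem:noise} holds for all $s\in\mathcal S$ with probability at least $1-\delta$. We work on this event. Statement (i) follows from Theorem~\ref{thm:identity}.

For (ii), take $C_2=100C_1^2$, and suppose that a component $A$ is a proper subset of a branch. Let $B=\N_i\setminus A$, and let $c$ be as in Lemma~\ref{lem:signal}. By Rayleigh monotonicity, $1/c\le\rho_i+2$. We show that some $s\in\mathcal S$ satisfies
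\begin{equation}\label{eq:goal}
\sum_{j\in A,\,l\in B}a_{ij}a_{il}\Gamma_{jl}(s)\ge\frac{3c}4,\qquad
\theta(s)\le\frac{1.4\,c}{d_i^2}.
\end{equation}

If $c^2>1/(192n)$, take $s=\infty$. The sum equals $c$. The minimum in \eqref{eq:time} is at least $1/(192c^2)$, and $\sqrt{192}<14$ gives the bound on $\theta$.

If $c^2\le1/(192n)$, then $c\le1/4$, and the minimum in \eqref{eq:time} equals $n$. Take a power of two $s\in[96c^2,192c^2]$. Since $c\ge1/n$, we have $96/n^2\le s\le1/n$, and $s\in\mathcal S$. Lemma~\ref{lem:signal} bounds the sum, and $\theta(s)=C_1n\sqrt{s\nu/T}\le1.4\,c/d_i^2$.

The coefficients $a_{ij}a_{il}$ in \eqref{eq:goal} add up to at most $d_i^2/4$. Hence some $j\in A$ and $l\in B$ have $\Gamma_{jl}(s)\ge3c/d_i^2>2\theta(s)$. The test joins this pair, which contradicts the choice of $A$.
\end{proof}

\begin{remark}
The tests of different robots do not interfere. If all the weighted degrees are at most $d$, we may replace $\delta$ by $\delta/n$. Then, with probability at least $1-\delta$, all the robots learn their branches within the same period of length $O(d^4n^2\log(dn/\delta))$. The graph is biconnected exactly when each of them has one branch.
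\end{remark}

The factor $\log\log n$ in $\nu$ comes from trying several frequencies. It cannot be avoided.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for every fixed $\delta<1/2$ and all sufficiently large $n$. Under \eqref{eq:dyn} in steady state, every passive test of duration $T\le c_0n^2\log\log n$ for whether $i$ is an articulation point errs with probability greater than $\delta$ on some connected graph with at most $n$ nodes, unit weights, and $d_i=2$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Together, the two theorems settle the dependence on $n$ in Problem 1.

\begin{coro}
Fix $d\ge2$ and $\delta\in(0,1/2)$. Consider the connected graphs with at most $n$ nodes, weights at least one, and $d_i\le d$, with no bound on the other degrees. Under \eqref{eq:dyn} in steady state, the shortest duration of a passive test with error at most $\delta$ on all of them is $\Theta(n^2\log\log n)$.
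\end{coro}

We turn to two failures, and we give the robots much more information. The \emph{$r$-view} of robot $i$ consists of $|\V|$, the weighted subgraph within $r$ hops of $i$, the entire trajectories of its nodes, and the spectrum of $\L^i(\epsilon)$ for every $\epsilon\ge0$. In an \emph{$r$-local test}, each robot accepts or rejects on the basis of its $r$-view. The network is accepted if all the robots accept.

It is known that unobserved states are determined at best up to a change of coordinates \cite{goncalves}, and that cospectral graphs can differ in connectivity \cite{haemers}. We construct a change of coordinates, confined to a few nodes, that removes a bottleneck and preserves both the Laplacian structure and the noise.

\begin{theorem}\label{thm:two}
Let $K\ge3$ and $r\ge1$. There are weighted graphs $\G$, $\G_1$, $\G_2$ on one node set, with weighted degrees bounded in terms of $K$ only, and a partition $\V=\V_1\cup\V_2$, such that:
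\begin{enumerate}[(i)]
\item $\G$ is biconnected, and the removal of two suitable nodes disconnects it;
\item $\G_1$ and $\G_2$ are $K$-connected;
\item for $k=1,2$, the $r$-views of the robots in $\V_k$ have the same joint law in $\G$ and in $\G_k$, under \eqref{eq:dyn} in steady state.
\end{enumerate}
Consequently, an $r$-local test that accepts every $K$-connected weighted graph with probability at least $1-\delta$ accepts $\G$ with probability at least $1-2\delta$.
\end{theorem}
\begin{proof}
The graph $\G$ is a ring of layers. It has two special layers $X_1$ and $X_2$, separated on both sides by $2r+2$ ordinary layers. An ordinary layer is a clique on $K$ nodes, and consecutive ordinary layers are completely joined, all with unit weights.

A special layer is $X=U\cup\{v\}\cup U'$, where $U$ and $U'$ are cliques on $K$ nodes with unit weights. Let $P$ and $P'$ be the layers before and after it. The following pairs of sets are completely joined with the weights shown, and $X$ has no other edges:
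\[
\begin{array}{c|c|c|c|c|c}
P,U&P,v&U,v&v,U'&v,P'&U',P'\\ \hline
2&1&1&2&2&1
\end{array}
\]
Every passage from $P$ to $P'$ through $X$ uses $v$. The two nodes of type $v$ therefore disconnect $\G$, whereas no single node does.

Fix $X=X_k$. For a vector $x$, let $x_U$ and $x_{U'}$ be its averages on $U$ and $U'$. Define
\[
\Omega x=\frac{x_v-x_{U'}}K\ones_U+(x_{U'}-x_U)e_v+\frac{x_U-x_v}K\ones_{U'} .
\]
Then $x^T\Omega x=0$ for all $x$, and $\Omega\ones=0$. Hence $Q=e^{\tau\Omega}$ is orthogonal, fixes $\ones$, and leaves the coordinates outside $X$ unchanged. The matrix $\L_k=Q\L Q^T$ is symmetric with zero row sums. It differs from $\L$ only at entries with one index in $X$ and the other in $X\cup P\cup P'$.

We check that, for small $\tau>0$, all these entries off the diagonal are negative. Those that are negative in $\L$ remain so. The others start at zero, and their derivative at $\tau=0$ is
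\[
D_{ab}=(\Omega\L e_b)_a+(\Omega\L e_a)_b .
\]
Let $p\in P$, $p'\in P'$, $u\in U$, and $u'\in U'$. The relevant columns of $\L$ have the following averages on $(U,v,U')$:
\begin{align*}
\L e_p&:(-2,-1,0),&\L e_u&:(2+\tfrac1K,-1,0),\\
\L e_{p'}&:(0,-2,-1),&\L e_{u'}&:(0,-2,1+\tfrac2K).
\end{align*}
It follows that $D_{u'p}=D_{up'}=-1/K$ and
\[
D_{uu'}=\frac{-3-2/K}{K}+\frac{3+1/K}{K}=-\frac1{K^2}.
\]
So, for some $\tau>0$ depending only on $K$, the matrix $\L_k$ is the Laplacian of a graph $\G_k$ in which $X_k$ is a clique completely joined to both adjacent layers. We multiply all the weights of $\G$, $\G_1$, and $\G_2$ by one constant, depending only on $K$, so that they are at least one.

In $\G_k$, set aside the node $v$ of the other special layer. What remains is a chain of cliques, each with at least $K$ nodes, in which consecutive cliques are completely joined. This chain is $K$-connected, and the node set aside has at least $K$ neighbors in it. This proves (ii).

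The distance between $X_1$ and $X_2$ is $2r+3$. We can therefore choose the partition so that every $i\in\V_k$ is more than $r+1$ hops from $X_k$. The weighted subgraph within $r$ hops of such a robot is the same in $\G$ and $\G_k$. If $x$ is the steady-state process of $\G$, then $Qx$ is that of $\G_k$, because $QW$ is a standard Brownian motion. The two processes agree outside $X_k$. Moreover, $\L^i(\epsilon)-\L$ is supported outside $X_k$, so $\L_k^i(\epsilon)=Q\L^i(\epsilon)Q^T$. This proves (iii).

Finally, for each $k$, the probability that some robot of $\V_k$ rejects $\G$ is at most $\delta$.
\end{proof}

The positive result for one failure does not rely on linearity, if a longer time is allowed. Let $H(x)=\sum_{\{u,v\}\in\E}V_{uv}(x_u-x_v)$, with one orientation fixed for each edge, and consider
\begin{equation}\label{eq:nonlinear}
dx=-\nabla H(x)\,dt+\sqrt2\,dW .
\end{equation}
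The potentials need not be even, so formation offsets are included.

\begin{theorem}\label{thm:nonlinear}
Consider \eqref{eq:nonlinear} in steady state, on a connected graph with at most $n$ nodes. Suppose that the potentials are unknown, smooth, and satisfy $1\le V_{uv}''\le\Lambda$ for a known $\Lambda$. Let robot $i$ join $j,l\in\N_i$ whenever the empirical covariance of $y_j$ and $y_l$ on $[0,T]$ exceeds $2/(\Lambda^2|\N_i|^2n)$. If $T\ge C_3n^4$, where $C_3$ depends only on $\Lambda$, $|\N_i|$, and $\delta$, then the resulting components are its branches with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

For linear dynamics with unequal noises we have an exact criterion, for which we claim no time bound.

\begin{prop}\label{prop:unequal}
Replace the noise of each robot $u$ in \eqref{eq:dyn} by $\sigma_u\,dW_u$, with unknown $\sigma_u>0$. The weights at $i$ and the steady-state law of the observations of robot $i$ still determine its branches.
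\end{prop}
\begin{proof}
Put $Y=\int_0^Ty\,dt$ with $y=(y_u)_{u\ne i}$, and put $X=x_i(T)-x_i(0)$. The robot observes $X$, the entries $Y_j$ for $j\in\N_i$, and $Z=X-\tilde a_i^TY=\sigma_iW_i(T)$. Let $m=M^{-1}\ones$ and $\xi=(\sigma_uW_u(T))_{u\ne i}$. Integrating the dynamics gives
\[
Y+mX=M^{-1}\big(\xi-y(T)+y(0)\big).
\]
The term $y(T)-y(0)$ is bounded in mean square as $T\to\infty$, and so is $X-|\V|^{-1}\sum_u\sigma_uW_u(T)$. Since $\xi$ is independent of $Z$, we get $\Ex[(Y_j+m_jX)Z]/T\to0$ and $\Ex[XZ]/T\to\sigma_i^2/|\V|>0$. These limits determine $m_j$. The law therefore also determines the limit of $\Ex[(Y_j+m_jX)(Y_l+m_lX)]/T$, which is
\[
\sum_{u\ne i}\sigma_u^2(M^{-1})_{ju}(M^{-1})_{lu}.
\]
This sum is positive exactly when $j$ and $l$ share a branch.
\end{proof}

\section{An Example}\label{sec:example}

The effect of the filters can be seen in closed form.

\begin{example}
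Let robot $i$ have neighbors $j$ and $l$, and let all the weights be one. If $\G$ is a path, then $\Gamma_{jl}(s)=0$ for every $s$. If $\G$ is a ring with $n$ nodes, then $M$ is tridiagonal, with eigenvalues $\mu_p=4\sin^2(\pi p/(2n))$ and determinant $n$. Hence
\[
\Gamma_{jl}(s)=\frac1n\Big(1-\prod_{p=1}^{n-1}\frac1{1+s/\mu_p}\Big).
\]
The unfiltered covariance is $1/n$. It exceeds $\theta(\infty)$ only when $T$ is of order $\nu n^3$. For $s$ between $\pi^2/n^2$ and $2\pi^2/n^2$, the first factor of the product is at most $1/2$, so $\Gamma_{jl}(s)\ge1/(2n)$. The threshold is now $O(\sqrt{\nu/T})$, and a duration of order $\nu n^2$ is enough.
\end{example}

\section{Conclusions and Future Works}\label{sec:concl}

Under steady-state consensus with equal noises and weights at least one, a robot of bounded weighted degree can passively decide whether it is an articulation point. The optimal worst-case time, at a fixed error probability, is $\Theta(n^2\log\log n)$. On general weighted graphs, local observations cannot always certify tolerance to two failures, even when the true connectivity is arbitrarily high.

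The graphs in the two negative results are not claimed to arise from a disk communication model, and those of Theorem~\ref{thm:two} have specially chosen weights. It remains open whether geometric or unit-weight assumptions make two failures detectable. Other open questions are the optimal dependence on $d_i$, the optimal times for nonlinear couplings and for unequal noises, and the treatment of graphs that change during the observation.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:noise}}

By \eqref{eq:res}, the process $y_j$ has variance at most one and spectral density at most $2\|\L^+b_j\|^2\le2n$. For $s=\infty$, the claim follows directly from Lemma~\ref{lem:gauss}.

Let $s\le1/n$, and put
\[
\kappa=ns,\qquad \phi=F_{ii},\qquad \eta=\sqrt{\nu/(sT)}\le C_1^{-1/2},
\]
with $F$ as in \eqref{eq:moments}. Then $\theta(s)=C_1\kappa\eta$. The constants $C$ below do not depend on $C_1$.

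We first treat the stationary filter outputs. The spectral density of $\bar y_j$ is at most $2ns^2/(s^2+\omega^2)\le2n$, so $\Var\bar y_j\le\kappa$. Since
\[
(s^2+\omega^2)(\lambda^2+\omega^2)\ge\omega^2(s+\lambda)^2,
\]
the spectral density of $z$ is at most $2(F^2)_{ii}\le2\phi/s$. Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:three}
\begin{aligned}
|\langle\bar y_j,\bar y_l\rangle_T-\Ex[\bar y_j\bar y_l]|&\le C\kappa\eta,\\
|\langle y_j,z\rangle_T-\Ex[y_jz]|&\le C\sqrt{\kappa\phi}\,\eta,\\
|\langle z,z\rangle_T-\phi|&\le C\phi\eta .
\end{aligned}
\end{equation}
Gaussian tail bounds also give
\[
\begin{gathered}
|\bar y_j(0)|\le\sqrt{2\nu\kappa},\qquad |z(0)|\le\sqrt{2\nu\phi},\\
\Big|\int_0^Te^{-st}y_j\,dt\Big|\le\sqrt{2\nu n/s}.
\end{gathered}
\]
There are at most $6d_i^2$ inequalities in all, and each fails with probability at most $2e^{-\nu}$. Assume that they all hold.

The filters started from zero produce $\bar y_j(t)-e^{-st}\bar y_j(0)$ and $z(t)-e^{-st}z(0)$. The subtracted terms have norms $\|\cdot\|_T$ at most $\sqrt\kappa\,\eta$ and $\sqrt\phi\,\eta$. By \eqref{eq:three}, $\|\bar y_j\|_T\le C\sqrt\kappa$ and $\|z\|_T\le C\sqrt\phi$. The Cauchy--Schwarz inequality then shows that the first and third bounds of \eqref{eq:three} also hold for these outputs. The average in the second bound changes by at most
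\[
\frac{\sqrt{2\nu\phi}\,\sqrt{2\nu n/s}}{T}=2\sqrt{\kappa\phi}\,\eta^2,
\]
so that bound is preserved too.

It remains to control the quotient in \eqref{eq:Gamma}. By the maximum principle, $0\le F_{ji}\le F_{ii}$. Row $i$ of $(sI+\L)Fe_i=e_i$ reads
\[
\sum_ja_{ij}(F_{ii}-F_{ji})=1-sF_{ii}\le1 .
\]
Hence $|\Ex[y_jz]|\le1$. The zero mode alone gives $\phi\ge1/(ns)$, and so $|\Ex[y_jz]|\le\sqrt{\kappa\phi}$. If $C_1$ is large, the estimated denominator is at least $\phi/2$, and \eqref{eq:three} shows that the quotient is estimated within $C\kappa\eta$. The total error is at most $C\kappa\eta$, and it suffices to take $C_1\ge C$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:lower}}

We compare one tree with about $\frac14\log_2n$ graphs, each of which differs from the tree in its own frequency band. The comparison uses the classical second moment method for mixtures \cite{ingster}. We may assume that $n$ is odd, using $n-1$ nodes otherwise, and that $T=c_0n^2\log\log n$.

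\emph{a) The graphs.} Let $J$ be the set of integers $k$ with $n^{1/2}\le2^k\le n^{3/4}$. Form a tree from a hub $a$, a set of $N$ leaves attached to $a$, and, for each $k\in J$, a path on $2^k$ new nodes with one end attached to $a$. Take two copies of this tree and join robot $i$ to both hubs $a$ and $a'$. Call the result $\G_0$. We choose $N$ so that there are $n$ nodes in total, and then $N\ge n/3$ for large $n$.

For $k\in J$, obtain $\G_k$ by joining the free ends of the two paths of index $k$. Robot $i$ is an articulation point of $\G_0$, and of no $\G_k$ with $k\in J$.

Exchanging the two copies splits the state into an even part and an odd part, which are independent. The added edge does not act on even vectors, so the even part has the same law in all the graphs. Only $w=(x_a-x_{a'})/\sqrt2$ is therefore informative to robot $i$.

The odd part is a stationary solution of $d\xi=-M_k\xi\,dt+\sqrt2\,dW$ on one copy, and $w=\xi_a$. Here $M_0$ is the Laplacian of that copy with $a$ joined to ground. The matrix $M_k$ adds $2$ to the diagonal entry of the free end of path $k$.

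\emph{b) The spectra.} Define $Y_k(s)$ by $1/Y_k(s)=((sI+M_k)^{-1})_{aa}$. The spectral density of $w$ is
\begin{equation}\label{eq:Sk}
S_k(\omega)=\frac{2\im Y_k(\iota\omega)}{\omega\,|Y_k(\iota\omega)|^2},
\end{equation}
extended to $\omega=0$ by continuity.

Let $h=Y_0(\iota\omega)(\iota\omega I+M_0)^{-1}e_a$. Then $h_a=1$, each of the $N$ leaves has value $1/(1+\iota\omega)$, and $Y_0(\iota\omega)=h^*(M_0+\iota\omega I)h$. Since $h^*M_0h\ge|h_a|^2$, we get
\begin{equation}\label{eq:Y0}
|Y_0(\iota\omega)|\ge1,\qquad \frac{\im Y_0(\iota\omega)}{\omega}\ge\frac N{1+\omega^2}.
\end{equation}

In $\G_k$, the hubs are joined by a path with $q=q_k=2^{k+1}+1$ edges. Let $R_q$ be the tridiagonal block of the Laplacian on its $q-1$ interior nodes. Eliminating these nodes couples the hubs through the corner entry of $(sI+R_q)^{-1}$, which is $1/\det(sI+R_q)$. With equal hub potentials, the middle edge carries no current, and the path behaves as in $\G_0$. With opposite potentials, the coupling term changes sign. Therefore
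\[
\Delta(s):=Y_k(s)-Y_0(s)=\frac2q\prod_{p=1}^{q-1}\frac1{1+s/\mu_p},
\]
where $\mu_p=4\sin^2(\pi p/(2q))$ are the eigenvalues of $R_q$, and we used $\det R_q=q$.

We have $4p^2/q^2\le\mu_p\le\pi^2p^2/q^2$. At $s=\iota\omega$, every factor has modulus at most one, and the arguments add up in absolute value to at most $|\omega|\sum_p1/\mu_p\le q^2|\omega|$. Keeping the first four factors gives
\[
|\Delta|\le\frac{C}{q\,(1+q^2|\omega|)^4},\qquad |\im\Delta|\le q^2|\omega|\,|\Delta| .
\]
By \eqref{eq:Y0} and $q^2\ge n$, both $|\Delta/Y_0|$ and $|\im\Delta/\im Y_0|$ are at most $C(q/n)(1+q^2|\omega|)^{-2}$. This bound tends to zero uniformly as $n\to\infty$. From \eqref{eq:Sk}, the function $f_k=S_k/S_0-1$ satisfies
\begin{equation}\label{eq:fk}
|f_k(\omega)|\le\frac{Cq_k}{n\,(1+q_k^2|\omega|)^2}.
\end{equation}

\emph{c) Passing to periodic processes.} The diagonal entries of $M_0^{-1}$ are the tree distances to $i$, so $\operatorname{tr}M_0^{-1}\le Cn^{3/2}$. Since $M_k\succeq M_0$, every eigenvalue $\lambda$ of every $M_k$ satisfies $\lambda T\ge\sqrt n$ for large $n$.

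Consider one mode, $d\xi=-\lambda\xi\,dt+\sqrt2\,dW$. Its path on $[0,T]$ is a function of $\xi(0)$ and $W|_{[0,T]}$. In the stationary solution, $\xi(0)$ is independent of $W|_{[0,T]}$ and has variance $1/\lambda$. In the solution with $\xi(2T)=\xi(0)$,
\[
\xi(0)=\frac{\sqrt2}{1-e^{-2\lambda T}}\int_0^{2T}e^{-\lambda(2T-t)}\,dW .
\]
Given $W|_{[0,T]}$, this variable is Gaussian with variance $(1+O(e^{-2\lambda T}))/\lambda$. Its conditional mean is centered, with variance $O(e^{-2\lambda T})/\lambda$. The two laws on $[0,T]$ are thus within $O(e^{-\lambda T})$ in total variation.

Summing over the modes, we may replace $w$ by its periodic version at a cost $o(1)$. We may also reveal that version on all of $[0,2T]$. Denote its law by $\mathbb P_k$.

\emph{d) The second moment.} Under $\mathbb P_k$, the real Fourier coefficients are independent centered Gaussian variables. We index them by $p\in\mathbb Z$. Their variances are proportional to $S_k(\omega_p)$, where $\omega_p=\pi p/T$. By \eqref{eq:fk}, $\sum_pf_k(\omega_p)^2<\infty$, so the likelihood ratios $Z_k=d\mathbb P_k/d\mathbb P_0$ exist. Gaussian integration in each coordinate gives
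\[
\Ex_0[Z_kZ_l]=\prod_p\big(1-f_k(\omega_p)f_l(\omega_p)\big)^{-1/2}.
\]
For $k\le l$, using \eqref{eq:fk} and $T\ge q_l^2$, we obtain
\[
\log\Ex_0[Z_kZ_l]\le\frac{Cq_kq_l}{n^2}\Big(1+\frac T{q_l^2}\Big)\le\frac{C_4T}{n^2}\,2^{-|k-l|},
\]
with an absolute constant $C_4$.

Let $m=|J|$ and $c_0=1/(4C_4)$. For large $n$, we have $C_4T/n^2\le\frac12\log m$. The pairs with $|k-l|\le m^{1/4}$ form a fraction at most $3m^{-3/4}$ of $J^2$, and each has $\Ex_0[Z_kZ_l]\le\sqrt m$. All the other pairs have $\Ex_0[Z_kZ_l]\le1+o(1)$. Hence
\[
\Ex_0\Big[\Big(\frac1m\sum_{k\in J}Z_k-1\Big)^2\Big]=o(1).
\]
So $\mathbb P_0$ is within $o(1)$ in total variation of the average of the $\mathbb P_k$, $k\in J$. For any test, the error on $\G_0$ plus the average error on the $\G_k$ is at least $1-o(1)$. For large $n$, one of these errors exceeds $\delta$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:nonlinear}}

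Regard $H$ as a function of $y=(x_u-x_i)_{u\ne i}$. The stationary law of $y$ is $\mu\propto e^{-H(y)}dy$. It factors over the components of $\G^{R_i}$, so neighbors in different branches have zero covariance.

For neighbors in the same branch we use the Helffer--Sj\"ostrand representation \cite{helffer,naddaf}. Let $H$ be smooth, with Hessian bounded above and below by positive multiples of the identity. Let $\A$ be the self-adjoint operator on $L^2(\mu;\R^{\V\setminus\{i\}})$ with quadratic form
\[
\langle h,\A h\rangle=\Ex\Big[\sum_u\|\nabla h_u\|^2+h^T(\nabla^2H)h\Big].
\]
The representation states that $\Cov(f,g)=\langle\nabla f,\A^{-1}\nabla g\rangle$. In our case the off-diagonal entries of $\nabla^2H$ are nonpositive. Replacing $h$ by its entrywise absolute value therefore does not increase the form, and so $\A^{-1}$ preserves nonnegativity.

Let $\N_i=A\cup B$ be a partition that splits a branch. Let $\alpha$ and $\beta$ have entries $V_{ij}''$ on $A$ and on $B$, respectively, and zero elsewhere. These are functions of $y$, and $\A\ones=\alpha+\beta$. With $h=\A^{-1}\beta$, we have
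\begin{align*}
\langle\beta,\A^{-1}\alpha\rangle&=\langle\beta,\ones-h\rangle\\
&=\langle h,\A h\rangle-2\langle\beta,h\rangle+\langle\beta,\ones\rangle .
\end{align*}
After dropping the gradient terms and using $V''\ge1$, the last expression is at least
\[
\Ex\Big[\sum_{\{u,v\}}(h_u-h_v)^2+\sum_{j\in A}h_j^2+\sum_{l\in B}(1-h_l)^2\Big],
\]
where the first sum is over the edges of $\G^{R_i}$. A path from $A$ to $B$ in $\G^{R_i}$ selects at most $n$ of these differences, which add up to one. By the Cauchy--Schwarz inequality, the bracket is at least $1/n$. Since $0\le\alpha\le\Lambda\ones_A$ and $0\le\beta\le\Lambda\ones_B$, we conclude that
\[
\Lambda^2\sum_{j\in A,\,l\in B}\Cov(y_j,y_l)\ge\frac1n .
\]
Thus some pair across the partition has covariance at least $4/(\Lambda^2|\N_i|^2n)$, which is twice the threshold.

It remains to bound the estimation error. The Brascamp--Lieb inequality \cite{bgl} states that $\Var f\le\Ex[\nabla f^T(\nabla^2H)^{-1}\nabla f]$. By \eqref{eq:res}, the diagonal entries of $(\nabla^2H)^{-1}$ on $\N_i$ are at most one. Writing $\hat y_j=y_j-\Ex y_j$, we get $\Var\hat y_j\le1$ and
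\[
\Var(\hat y_j\hat y_l)\le\Ex(|\hat y_j|+|\hat y_l|)^2\le4 .
\]
On $\ones^\perp$, the Hessian of $H(x)$ is at least $n^{-2}I$, because a connected graph with weights at least one has algebraic connectivity at least $n^{-2}$. By the same inequality, the projection of \eqref{eq:nonlinear} on $\ones^\perp$ is a reversible diffusion with spectral gap at least $n^{-2}$. The time average of a function $f$ over $[0,T]$ therefore has variance at most $2n^2\Var(f)/T$.

We apply Chebyshev's inequality to the time averages of all the $\hat y_j$ and $\hat y_j\hat y_l$. For $T\ge C_3n^4$, with probability at least $1-\delta$, every empirical covariance is within $1/(\Lambda^2|\N_i|^2n)$ of the true one. On this event no two branches are joined, and every partition that splits a branch is crossed by a joined pair. The components are therefore the branches. \hfill$\blacksquare$

\end{document}
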